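# EXACT STEP-SIZE RANGES FOR RELAXED ALTERNATING CQ-ALGORITHMS OF HALPERN TYPE IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Naraghirad (Taiwanese J. Math. 18 (2014)) proved strong convergence of a Halpern-type version of Moudafi's relaxed alternating CQ-algorithm for the consistent problem $x\in C$, $y\in Q$, $Ax=By$, with a step size $\gamma<\min\{\|A\|^{-2},\|B\|^{-2}\}$. Under the same hypotheses on the level sets $C,Q$ and on the Halpern parameters, we determine the exact range of constant step sizes $\gamma_1,\gamma_2$. Strong convergence holds for all problems with given positive values $s_1=\gamma_1\|A\|^2$ and $s_2=\gamma_2\|B\|^2$ if and only if
$$s_1<2,\qquad s_2<2,\qquad 1/s_1+1/s_2\ge 3/2 .$$
Sufficiency follows from a theorem for the problem $A_1x_1=\dots=A_mx_m$ raised by Naraghirad. We prove that an alternating scheme, coupled through an irreducible stochastic matrix, converges strongly whenever an explicit family of Hermitian forms on $\mathbb C^m$ is positive definite. For coupling along a tree, around a directed cycle, and uniformly between all blocks, the largest common bound on $\gamma_i\|A_i\|^2$ that guarantees convergence is $4/3$, $m^2/(m^2-1)$ and $6m/(4m+1)$, respectively. Above these values the iterates can be unbounded in infinite-dimensional spaces.

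2020 *Mathematics Subject Classification*: 47J25, 47H10, 90C25.

*Key words and phrases*: Halpern iteration, Split equality problem, Relaxed alternating CQ-algorithm, Step size, Strong convergence.

## 1. INTRODUCTION

The split feasibility problem of Censor and Elfving [4] asks for a point of one convex set whose image under a linear operator lies in another. Byrne's CQ-algorithm [3] solves it by projecting onto the two sets. When these are level sets of convex functions, Yang [20] showed that projections onto subgradient half-spaces suffice. This paper concerns the alternating form of that relaxed method.

All Hilbert spaces below are real unless stated otherwise, and products carry the sum of the inner products. We write $P_K$ for the metric projection onto a nonempty closed convex set $K$, $\rightharpoonup$ for weak convergence, and $\mathbb T$ for the unit circle in $\mathbb C$. A *constraint function* is a continuous convex real function whose subdifferential is bounded on bounded sets.

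Let $A:H_1\to H$ and $B:H_2\to H$ be nonzero bounded linear operators, and let $C=\{f\le0\}\subset H_1$ and $Q=\{g\le 0\}\subset H_2$ for constraint functions $f,g$. Moudafi [14] considered the problem
$$\text{find } x\in C,\ y\in Q\ \text{ such that } Ax=By, \tag{1.1}$$
whose solution set we denote by $\Omega$. Given $(u,w)\in H_1\times H_2$, step sizes $\gamma_1,\gamma_2>0$ and $\alpha_n\in[0,1]$, consider the iteration
$$\begin{cases}x_{n+1}=\alpha_nu+(1-\alpha_n)P_{C_n}\big(x_n-\gamma_1A^*(Ax_n-By_n)\big),\\ y_{n+1}=\alpha_nw+(1-\alpha_n)P_{Q_n}\big(y_n+\gamma_2B^*(Ax_{n+1}-By_n)\big).\end{cases} \tag{1.2}$$
Here $C_n=\{x:f(x_n)+\langle\xi_n,x-x_n\rangle\le0\}$ with $\xi_n\in\partial f(x_n)$, and $Q_n$ is defined in the same way from $g$ and $y_n$.

For $\alpha_n\equiv0$ this is Moudafi's relaxed alternating CQ-algorithm. He proved its weak convergence for $\gamma_1=\gamma_2<\min\{\|A\|^{-2},\|B\|^{-2}\}$ and asked for a strongly convergent version. Naraghirad obtained one by adding the anchor terms of Halpern [8].

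**Theorem 1.1.** ([15, Theorem 3.1]). *Suppose that $\Omega\ne\emptyset$, $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\gamma_1=\gamma_2<\min\{\|A\|^{-2},\|B\|^{-2}\}$. Then the sequence (1.2) converges strongly to $P_\Omega(u,w)$.*

The last two lines of formula (3.1) in [15] have $x_n,y_n$ in place of the projected points. The proof there treats (1.2).

Strongly convergent methods for (1.1) have also been obtained by regularization [18] and by simultaneous updates [5]. Yu and Wang [21] modified the alternating method so that the operator norms need not be known. To our knowledge, the following question about (1.2) itself has not been settled, even for weak convergence with $\alpha_n\equiv0$.

**Question 1.1.** For which constant step sizes is convergence of (1.2) guaranteed?

The paper [15] closes by asking for a strongly convergent Halpern-type method for the problem
$$\text{find } x_i\in C_i\ (1\le i\le m)\ \text{ such that } A_1x_1=\dots=A_mx_m. \tag{1.3}$$
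Simultaneous methods for (1.3) are available through a product space; see Che, Chen and Li [6]. That reduction does not cover schemes in which, as in (1.2), each block uses the values just computed for earlier blocks.

**Question 1.2.** Does Theorem 1.1 extend to alternating schemes for (1.3), and with which step sizes?

We answer Question 1.1 completely (Corollary 4.1). Convergence holds for all consistent problems with given $\|A\|$ and $\|B\|$ exactly when
$$\gamma_1\|A\|^2<2,\qquad\gamma_2\|B\|^2<2,\qquad\frac1{\gamma_1\|A\|^2}+\frac1{\gamma_2\|B\|^2}\ge\frac32. \tag{1.4}$$
For equal norms and equal steps this means $\gamma\|A\|^2\le4/3$, with the endpoint included.

For Question 1.2 we let each block move towards a weighted mean of the latest images of the other blocks. Theorem 3.1 gives strong convergence under a positivity condition (P) on the weights and the step sizes. It allows projection onto any closed convex set lying between the level set and the subgradient half-space. For this class of projections, Theorem 4.2 shows that (P) is also necessary, apart from boundary cases. For the subgradient half-spaces themselves, Corollary 4.2 gives the exact common bound on $\gamma_i\|A_i\|^2$ for three families of weights and every $m\ge2$.

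The constant $4/3$ is also the sharp bound for the Chambolle–Pock method [1, 12]. There the endpoint is excluded by a scalar linear example, whereas our counterexamples at this threshold are produced by the changing half-spaces.

Several of our tools are borrowed. Stochastic weights are standard in projected consensus methods [16]. Deriving a Lyapunov function from an inequality on the unit circle is a classical device of control theory; see [11] for such methods in optimization. Our Lyapunov function extends the one used in [14, 15]. The main counterexample follows a curve on the unit sphere, as in Hundal's example [9], and we take the Gaussian curve used by Bauschke and Tung [2].

## 2. PRELIMINARIES

We begin with two known results.

**Lemma 2.1.** ([19]). *Let $K$ be a nonempty closed convex subset of a Hilbert space and let $z\in K$. Then $z=P_Kv$ if and only if $\langle v-z,p-z\rangle\le0$ for all $p\in K$.*

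**Lemma 2.2.** (Matrix Fejér–Riesz theorem [7, 17]). *Let $\Lambda(\zeta)=\Lambda_1^*\zeta^{-1}+\Lambda_0+\Lambda_1\zeta$ have complex $m\times m$ coefficients. Suppose that $\Lambda$ is positive semidefinite on $\mathbb T$ and $\det\Lambda\not\equiv0$. Then there is an $m\times m$ matrix polynomial $R(\zeta)=R_0+\zeta R_1$ such that $\Lambda(\zeta)=R(\zeta)^*R(\zeta)$ on $\mathbb T$ and $\det R(\zeta)\ne0$ for $|\zeta|<1$.*

The next lemma allows us to reach the endpoints of the step-size ranges. It is a standard averaging argument from spectral synthesis; compare [10]. For a power series, $\|\cdot\|_1$ denotes the sum of the moduli of its coefficients.

**Lemma 2.3.** *Let $\chi$ be a polynomial with no zero in the closed unit disc, except possibly $1$. For every $\varepsilon>0$ there are polynomials $\phi,\psi$ such that $1-\zeta=\phi\chi+\psi$ and $\|\psi\|_1<\varepsilon$.*

*Proof.* Write $\chi=(1-\zeta)^r\chi_0$, where $\chi_0$ has no zero in the closed disc. Then $\|1/\chi_0\|_1<\infty$. Put $\sigma=(1+\zeta+\dots+\zeta^{N-1})/N$. Since $1-\zeta$ divides $1-\sigma$, we have $(1-\zeta)(1-\sigma)^r=\phi_0\chi$ with $\|\phi_0\|_1<\infty$. Also $\|(1-\zeta)\sigma^k\|_1\le2/N$ for $k\ge1$, so the binomial formula gives
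$$\|1-\zeta-\phi_0\chi\|_1\le2^{r+1}/N.$$
Take $N$ large, and let $\phi$ be a sufficiently long partial sum of $\phi_0$. ∎

A *coupling matrix* is an irreducible nonnegative $m\times m$ matrix $W=(w_{ij})$, $m\ge2$, with zero diagonal and row sums $1$. By the Perron–Frobenius theorem there is a unique probability vector $\pi$ with $\pi W=\pi$. Its entries are positive, and $\ker(I-W)$ consists of the constant vectors. Consequently, for every $h\in\mathbb R^m$ there is $\eta\in\mathbb R^m$ with
$$h_i+(W\eta)_i-\eta_i=\bar h\quad(1\le i\le m),\qquad\text{where }\bar h:=\sum_i\pi_ih_i. \tag{2.1}$$

Put $l_{ij}=0$ for $j<i$ and $l_{ij}=1$ for $j\ge i$. For $s\in(0,\infty)^m$ put $q_i=1-1/s_i$. For $\zeta\in\mathbb T$ and $a\in\mathbb C^m$ define
$$\mathcal Q_\zeta(a)=\sum_{i,j}\pi_iw_{ij}|a_i-\zeta^{l_{ij}}a_j|^2-|1-\zeta|^2\sum_i\pi_iq_i|a_i|^2. \tag{2.2}$$

**Definition 2.1.** The pair $(W,s)$ satisfies *condition* (P) if $\mathcal Q_\zeta$ is positive definite for every $\zeta\in\mathbb T\setminus\{1\}$.

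Condition (P) holds for every $W$ if all $s_i<1$, since then all $q_i<0$.

Define real matrices $G_0,G_1$ by $G(\zeta)=G_0+\zeta G_1$, where
$$(G(\zeta)a)_i=\pi_i\Big[(1-q_i)a_i+q_i\zeta a_i-\sum_jw_{ij}\zeta^{l_{ij}}a_j\Big].$$
Expanding (2.2) and using $\pi W=\pi$, we find
$$\mathcal Q_\zeta(a)=\langle(G(\zeta)+G(\zeta)^*)a,a\rangle\qquad(\zeta\in\mathbb T). \tag{2.3}$$

In the next lemma, matrices act on $m$-tuples of vectors of a Hilbert space $H$. The result is taken in the complexification of $H^m$ when necessary.

**Lemma 2.4.** *Assume (P). There are $R(\zeta)=R_0+\zeta R_1$ and $c>0$ such that $\det R$ has no zero in the closed unit disc except possibly $1$, and for all $z,z'\in H^m$:*

(i) $2\langle G_0z'+G_1z,z'\rangle=\|R_1z'\|^2-\|R_1z\|^2+\|R_0z'+R_1z\|^2$;

(ii) $\|R_0z\|^2+\|R_1z\|^2\ge c\|z\|^2$;

(iii) $\|R(1)z\|^2=\sum_{i,j}\pi_iw_{ij}\|z_i-z_j\|^2$.

*Proof.* Apply Lemma 2.2 to $G(\zeta)+G(\zeta)^*$. By (P), $\det R$ does not vanish on $\mathbb T\setminus\{1\}$ either. Comparing coefficients gives
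$$R_0^*R_0+R_1^*R_1=G_0+G_0^*,\qquad R_0^*R_1=G_1,$$
and (i) follows by expanding its last square. The matrix $G_0+G_0^*$ is the mean of $G(\zeta)+G(\zeta)^*$ over $\mathbb T$, so it is positive definite. This gives (ii). Both sides of (iii) equal $2\langle G(1)z,z\rangle$. ∎

## 3. CONVERGENCE THEOREMS FOR CONVEX FEASIBILITY PROBLEMS WITH $m$ BLOCKS

This section contains the strong convergence theorem for (1.3) and its counterpart without anchors.

**Theorem 3.1.** *Let $H,H_1,\dots,H_m$ be Hilbert spaces, let $A_i:H_i\to H$ be bounded linear operators, and let $C_i=\{f_i\le0\}$ for constraint functions $f_i$ on $H_i$. Assume that the solution set $\Omega\subset\mathbf H:=H_1\times\dots\times H_m$ of (1.3) is nonempty. Let $W$ be a coupling matrix, let $(W,s)$ satisfy (P), and let $\gamma_i>0$ satisfy $\gamma_i\|A_i\|^2\le s_i$. Put*
$$\kappa=\min_i\pi_i/\gamma_i,\qquad\omega_i=\kappa\gamma_i/\pi_i\in(0,1].$$
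*Let $\{\alpha_n\}\subset[0,1]$ satisfy*

(a) $\lim_{n\to\infty}\alpha_n=0$;

(b) $\sum_{n=0}^\infty\alpha_n=\infty$.

*Given $u,x^0\in\mathbf H$, compute for each $n\ge0$, and for $i=1,\dots,m$ in turn,*
$$\begin{cases}y_i^n=\sum_{j<i}w_{ij}A_jx_j^{n+1}+\sum_{j>i}w_{ij}A_jx_j^n,\\ v_i^n=x_i^n-\gamma_iA_i^*(A_ix_i^n-y_i^n),\\ \tilde x_i^n=P_{K_i^n}v_i^n,\\ x_i^{n+1}=\omega_i\alpha_nu_i+(1-\omega_i\alpha_n)\tilde x_i^n,\end{cases} \tag{3.1}$$
*where $K_i^n$ is any closed convex set with*
$$C_i\subset K_i^n\subset C_i^n:=\{x\in H_i:f_i(x_i^n)+\langle\xi_i^n,x-x_i^n\rangle\le0\},\qquad\xi_i^n\in\partial f_i(x_i^n).$$
*Then $\{x^n\}$ converges strongly to $P_\Omega u$.*

*Proof.* The rows of $W$ sum to $1$, so (3.1) keeps its form when the iterates, the anchor and the constraints are translated by a point of $\Omega$. We may therefore assume that $P_\Omega u=0$. By Lemma 2.1,
$$\langle u,p\rangle\le0\qquad(p\in\Omega). \tag{3.2}$$

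Take $R$ from Lemma 2.4. Write $\mathbf Ax=(A_1x_1,\dots,A_mx_m)$, and define nonnegative continuous quadratic forms on $\mathbf H$ by
$$N(x)=\sum_i\pi_i\Big(\frac{\|x_i\|^2}{\gamma_i}-\frac{\|A_ix_i\|^2}{s_i}\Big),\qquad E(x)=N(x)+\|R_1\mathbf Ax\|^2.$$
Put $z^n=\mathbf Ax^n$, $e^n=x^{n+1}-v^n$, $r^n=R_0z^{n+1}+R_1z^n$, and
$$E_n=E(x^n),\qquad D_n=N(x^{n+1}-x^n)+\|r^n\|^2,$$
$$\rho_n=\|x^{n+1}-x^n\|+\|e^n\|+\max_{i,j}\|z_i^n-z_j^n\|,$$
$$\beta_n=2\langle u,x^{n+1}\rangle+2\rho_n^2+2\|u\|\rho_n.$$

**Step 1.** We show that
$$E_{n+1}-E_n+D_n\le\kappa\alpha_n\big(\beta_n-\|x^{n+1}\|^2\big), \tag{3.3}$$
and that for some constant $L>0$,
$$E_n\le L\|x^n\|^2,\qquad\|x^{n+1}\|^2\le L(E_{n+1}+E_n+D_n). \tag{3.4}$$

We have
$$e_i^n=x_i^{n+1}-x_i^n+\gamma_iA_i^*(z_i^n-y_i^n). \tag{3.5}$$
Using $2\langle a-b,a\rangle=\|a\|^2-\|b\|^2+\|a-b\|^2$ and $1/s_i=1-q_i$, we obtain
$$\begin{aligned}2\sum_i\frac{\pi_i}{\gamma_i}\langle e_i^n,x_i^{n+1}\rangle={}&N(x^{n+1})-N(x^n)+N(x^{n+1}-x^n)\\&+2\sum_i\pi_i\big\langle(1-q_i)z_i^{n+1}+q_iz_i^n-y_i^n,\,z_i^{n+1}\big\rangle.\end{aligned}$$
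The second line equals $2\langle G_0z^{n+1}+G_1z^n,z^{n+1}\rangle$. Hence Lemma 2.4(i) gives
$$2\sum_i\frac{\pi_i}{\gamma_i}\langle e_i^n,x_i^{n+1}\rangle=E_{n+1}-E_n+D_n. \tag{3.6}$$

Fix $i,n$ and abbreviate $\alpha=\omega_i\alpha_n$, $x^+=x_i^{n+1}$ and $e=e_i^n$. Since $0\in K_i^n$, Lemma 2.1 gives $\langle\tilde x_i^n-v_i^n,\tilde x_i^n\rangle\le0$. Multiply by $(1-\alpha)^2$ and substitute
$$(1-\alpha)\tilde x_i^n=x^+-\alpha u_i,\qquad(1-\alpha)(\tilde x_i^n-v_i^n)=(1-\alpha)e+\alpha(x^+-u_i).$$
The result is
$$\langle e,x^+\rangle\le\alpha\big[\langle u_i,x^+\rangle-\|x^+\|^2+\langle e,x^+\rangle+(1-\alpha)\langle e,u_i\rangle+\alpha\langle u_i,x^+-u_i\rangle\big].$$
Inside the bracket use $\langle e,x^+\rangle\le\|e\|^2+\frac14\|x^+\|^2$ and $\langle u_i,x^+-u_i\rangle\le\frac14\|x^+\|^2$. This yields
$$2\langle e,x^+\rangle\le\omega_i\alpha_n\big[2\langle u_i,x^+\rangle-\|x^+\|^2+2\|e\|^2+2\|u_i\|\|e\|\big].$$
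Multiply by $\pi_i/\gamma_i$ and sum over $i$. Since $\omega_i\pi_i/\gamma_i=\kappa$, (3.6) gives (3.3).

The first inequality in (3.4) is clear. By Lemma 2.4(ii) and $R_0z^{n+1}=r^n-R_1z^n$,
$$c\|z^{n+1}\|^2\le2D_n+2E_n+E_{n+1}.$$
Since $\|x\|^2$ is at most a constant times $N(x)+\|\mathbf Ax\|^2$, the second inequality follows.

**Step 2.** Put $\Delta_n=\max_{k\le n+1}\|x^k\|$. We show that for every $\varepsilon>0$ there are an integer $J\ge1$ and $M>0$ such that
$$\rho_n^2\le\varepsilon\Delta_n^2+MS_n\quad(n\ge J),\qquad\text{where } S_n:=\sum_{j=0}^JD_{n-j}. \tag{3.7}$$

First, there is a constant $L_1$ with
$$\rho_n\le L_1\big(\|z^{n+1}-z^n\|+\sqrt{D_n}\big). \tag{3.8}$$
For the first term of $\rho_n$, such a bound follows from the definition of $N$. For the third, use $R(1)z^n=r^n-R_0(z^{n+1}-z^n)$, Lemma 2.4(iii) and the irreducibility of $W$. The bound for the second term then follows from (3.5).

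Next apply Lemma 2.3 to $\chi=\det R$. With $\operatorname{adj}R$ denoting the adjugate,
$$(1-\zeta)I=\big(\phi(\zeta)\operatorname{adj}R(\zeta)\big)R(\zeta)+\psi(\zeta)I.$$
Write $\phi\operatorname{adj}R=\sum_{j=0}^JU_j\zeta^j$ and $\psi=\sum_{j=0}^J\psi_j\zeta^j$ with $J\ge1$. Letting $\zeta$ act on $\{z^n\}$ as the backward shift gives
$$z^{n+1}-z^n=\sum_{j=0}^JU_jr^{n-j}+\sum_{j=0}^J\psi_jz^{n+1-j}\qquad(n\ge J).$$
The first sum has norm at most a constant times $\sqrt{S_n}$. The second has norm at most $\|\psi\|_1\|\mathbf A\|\Delta_n$. Since $\|\psi\|_1$ can be chosen arbitrarily small, (3.8) implies (3.7).

**Step 3.** We prove that $\{x^n\}$ is bounded.

For any $J\ge1$ and $n\ge J$, put
$$F_n=E_n+\sum_{j=1}^J\Big(1-\frac j{J+1}\Big)D_{n-j}.$$
Then
$$F_{n+1}-F_n=E_{n+1}-E_n+D_n-\frac{S_n}{J+1}.$$
Since $F_{n+1}\ge E_{n+1}+D_n/2$, (3.4) gives
$$F_{n+1}\le L\|x^{n+1}\|^2+S_n,\qquad\|x^{n+1}\|^2\le L(F_n+2F_{n+1}), \tag{3.9}$$
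where $L$ does not depend on $J$.

Fix $J$ and any $M'>0$. By (a), $\kappa\alpha_n(M'+1/L)\le1/(J+1)$ for large $n$. Hence (3.3) and (3.9) give
$$F_{n+1}-F_n\le\kappa\alpha_n\big(\beta_n-M'S_n-F_{n+1}/L\big)\qquad\text{for all large }n. \tag{3.10}$$

Now take $J,M$ from Step 2 for $\varepsilon=1/(18L^2)$, and let $M'=3M$. Then
$$\beta_n-M'S_n\le2\|u\|\Delta_n+\|u\|^2+3\varepsilon\Delta_n^2.$$
Suppose that $\{F_n\}$ is unbounded. In the spirit of Maingé [13], consider the indices $n$ with $F_{n+1}>\max_{J\le k\le n}F_k$. There are infinitely many, and $F_{n+1}\to\infty$ along them. For all large such $n$, (3.9) gives $\Delta_n^2\le3LF_{n+1}$, and the right side of (3.10) is positive. Therefore
$$\frac{F_{n+1}}L\le2\|u\|\sqrt{3LF_{n+1}}+\|u\|^2+\frac{F_{n+1}}{2L},$$
which contradicts $F_{n+1}\to\infty$.

Thus $\{F_n\}$ is bounded, and so is $\{x^n\}$ by (3.9). It follows that $\{v^n\}$, $\{\rho_n\}$, $\{\beta_n\}$ and $\{\xi_i^n\}$ are bounded. So is $\{\tilde x^n\}$, because $\|\tilde x^n\|\le\|v^n\|$.

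**Step 4.** We show that if $\rho_n\to0$ and $x^n\rightharpoonup p$ along a subsequence, then $p\in\Omega$.

By (a), $x^{n+1}-\tilde x^n\to0$. Thus $x^n-\tilde x^n\to0$ along the subsequence. Since $\tilde x_i^n\in C_i^n$, along the same subsequence
$$f_i(x_i^n)\le\|\xi_i^n\|\,\|x_i^n-\tilde x_i^n\|\to0.$$
Weak lower semicontinuity gives $f_i(p_i)\le0$. Also $z_i^n-z_j^n\to0$ along the subsequence, so $A_ip_i=A_jp_j$.

**Step 5.** We prove that $x^n\to0$.

Fix $\eta>0$. There is $\delta>0$ such that, for all large $n$,
$$\rho_n\le\delta\ \Longrightarrow\ \beta_n\le\eta. \tag{3.11}$$
Otherwise some subsequence would satisfy $\rho_n\to0$, $\beta_n>\eta$ and $x^n\rightharpoonup p$. By Step 4 and (3.2), we would have $\beta_n\to2\langle u,p\rangle\le0$ along it, a contradiction.

Apply Step 2 again, with $\varepsilon$ so small that $\varepsilon\sup_n\Delta_n^2\le\delta^2/2$, and form $S_n$ and $F_n$ with the new $J$. If $n\ge J$ and $\rho_n>\delta$, then $S_n\ge\delta^2/(2M)$. Since $\{\beta_n\}$ is bounded, this and (3.11) provide $M'>0$ such that $\beta_n\le\eta+M'S_n$ for all large $n$. By (3.10),
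$$\Big(1+\frac{\kappa\alpha_n}L\Big)(F_{n+1}-L\eta)\le F_n-L\eta\qquad\text{for all large }n.$$
By (b), $\prod_n(1+\kappa\alpha_n/L)=\infty$, so $\limsup F_n\le L\eta$. Then (3.9) gives $\limsup\|x^n\|^2\le3L^2\eta$. As $\eta$ is arbitrary, $x^n\to0=P_\Omega u$. ∎

**Theorem 3.2.** *In the setting of Theorem 3.1, replace (a) and (b) by $\alpha_n\equiv0$. Then $\{x^n\}$ converges weakly to a point of $\Omega$.*

*Proof.* Steps 1–4 use neither (b) nor (3.2), so they apply after translation by any $p\in\Omega$. By (3.3), $E(x^n-p)$ converges for each $p\in\Omega$, and $D_n\to0$. The sequence is bounded, so Step 2 gives $\rho_n\to0$. By Step 4, all weak cluster points lie in $\Omega$.

Let $p,p'$ be two of them and put $d=p-p'$. The convergent quantity $E(x^n-p)-E(x^n-p')$ is a continuous affine function of $x^n$. Passing to the limit along the two subsequences gives $-E(d)=E(d)$. Thus $N(d)=0$ and $R_1\mathbf Ad=0$. Lemma 2.4(iii) gives $R(1)\mathbf Ad=0$, so $\mathbf Ad=0$ by Lemma 2.4(ii). Now $N(d)=0$ forces $d=0$. ∎

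**Remark 3.1.**

1. For $m=2$ the only coupling matrix has $w_{12}=w_{21}=1$. If $\gamma_1=\gamma_2$ and $K_i^n=C_i^n$, then (3.1) is (1.2). Thus Theorem 3.1 contains Theorem 1.1, and Theorem 3.2 contains Moudafi's theorem.
2. The weights $\omega_i$ only select the limit. Multiplying the inner product of $H_i$ and the step $\gamma_i$ by the same positive constant changes neither $\gamma_iA_i^*$, nor $\gamma_i\|A_i\|^2$, nor the half-spaces and projections. Hence, for arbitrary $\omega_i\in(0,1]$, the sequence converges strongly to the point of $\Omega$ minimizing $\sum_i\omega_i\pi_i\gamma_i^{-1}\|x_i-u_i\|^2$. In particular, this covers (1.2) with $\gamma_1\ne\gamma_2$.

## 4. DIVERGENCE THEOREMS AND EXACT STEP-SIZE RANGES

For the two theorems of this section, fix a coupling matrix $W$, numbers $s_i,\gamma_i>0$ and $\omega_i\in(0,1]$, and any sequence $\{\alpha_n\}\subset[0,1)$ with $\alpha_n\to0$. The case $\alpha_n\equiv0$ is included.

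Both proofs prescribe an orbit and then build constraints that produce it, using the following construction. Given vectors $z_i^n$ in a Hilbert space $H$, put
$$\nu_i^n=s_i\Big[\sum_jw_{ij}z_j^{n+1-l_{ij}}-q_iz_i^n-(1-q_i)z_i^{n+1}\Big].$$
Take $H_i=H\times\mathbb R$, $\sigma_i=\sqrt{s_i/\gamma_i}$, $A_i(z,t)=\sigma_iz$ and $u=0$. Then $\gamma_i\|A_i\|^2=s_i$. Let
$$\theta_i^n=(1-\omega_i\alpha_n)^{-1},\qquad t_i^0=1,\qquad t_i^{n+1}=t_i^n/(2\theta_i^n).$$
For a constant $T>0$ to be chosen, prescribe
$$x_i^n=\sigma_i^{-1}(z_i^n,\,Tt_i^n),\qquad\tilde x_i^n=\theta_i^nx_i^{n+1}=\sigma_i^{-1}(\theta_i^nz_i^{n+1},\,Tt_i^n/2).$$
The first two lines of (3.1) give $v_i^n=\sigma_i^{-1}(z_i^{n+1}+\nu_i^n,\,Tt_i^n)$, and its last line holds by construction. So $\{x^n\}$ is an orbit of (3.1) as soon as $\tilde x_i^n=P_{K_i^n}v_i^n$ for all $i,n$.

Define the affine functions
$$\ell_i^n(x)=\langle v_i^n-\tilde x_i^n,\,x-\tilde x_i^n\rangle.$$
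By Lemma 2.1, $\tilde x_i^n$ is the projection of $v_i^n$ onto every closed convex subset of $\{\ell_i^n\le0\}$ that contains $\tilde x_i^n$. For $x=\sigma_i^{-1}(z,Tt)$ we have
$$\sigma_i^2\ell_i^n(x)=\big\langle\nu_i^n-(\theta_i^n-1)z_i^{n+1},\,z-\theta_i^nz_i^{n+1}\big\rangle+\frac{T^2t_i^n}2\Big(t-\frac{t_i^n}2\Big). \tag{4.1}$$
The last term equals $-(Tt_i^n)^2/4$ at $x=0$ and $(Tt_i^n)^2/4$ at $x=x_i^n$. It is at most $-(Tt_i^n)^2/8$ at $x=x_i^k$ for every $k\ge n+2$.

**Theorem 4.1.** *Suppose that for some $\tau\in\mathbb R^m$ the numbers $d_{ij}=l_{ij}+\tau_i-\tau_j$ satisfy*
$$q_i<\sum_jw_{ij}d_{ij}\quad(1\le i\le m),\qquad\sum_i\pi_iq_i>\sum_{i,j}\pi_iw_{ij}d_{ij}^2. \tag{4.2}$$
*Then there is a consistent problem (1.3) in separable Hilbert spaces, with $\gamma_i\|A_i\|^2=s_i$ and $1$-Lipschitz convex functions $f_i$, for which (3.1) with $K_i^n=C_i^n$ and $u=0$ has an unbounded orbit. Each $f_i$ is differentiable at every $x_i^n$.*

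*Proof.* **Step 1.** We define the orbit and estimate its inner products.

Put $h_i=q_i-\sum_jw_{ij}d_{ij}^2$. Then $\bar h>0$ by (4.2). Choose $\eta$ as in (2.1). For small $\varepsilon\in(0,1)$, let $\varphi:\mathbb R\to H=L^2(\mathbb R)$ satisfy
$$\langle\varphi(t),\varphi(t')\rangle=e^{-\varepsilon(t-t')^2}.$$
The normalized translates of $r\mapsto e^{-2\varepsilon r^2}$ have this property. Set
$$\lambda=e^{\varepsilon^2},\qquad b_i=1+\varepsilon\eta_i>0,\qquad z_i^n=\lambda^nb_i\,\varphi(n+\tau_i).$$
Then $\|z_i^n\|\to\infty$. For integers $k\ge-1$, direct substitution gives
$$\langle\nu_i^n,z_i^{n+1+k}\rangle=s_ib_i\lambda^{2n+2}\Phi_i(k),\qquad\Phi_i(k)=e^{\varepsilon^2k-\varepsilon k^2}\Psi_i(2\varepsilon k),$$
where
$$\Psi_i(r)=\sum_jw_{ij}b_j\lambda^{-l_{ij}}e^{-\varepsilon d_{ij}^2-d_{ij}r}-q_ib_i\lambda^{-1}e^{-\varepsilon-r}-(1-q_i)b_i.$$
We claim that for small $\varepsilon$ and every $i$,
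$$\Phi_i(-1)>\Phi_i(0)>\max\Big\{0,\ \sup_{k\ge1}\Phi_i(k)\Big\}. \tag{4.3}$$

By (2.1),
$$\Phi_i(0)=\Psi_i(0)=\varepsilon\big(h_i+(W\eta)_i-\eta_i\big)+O(\varepsilon^2)=\varepsilon\bar h+O(\varepsilon^2)>0.$$
The derivative $\Psi_i'(r)$ is jointly continuous in $(\varepsilon,r)$, and its value at $(0,0)$ is $q_i-\sum_jw_{ij}d_{ij}<0$. Hence there are $c,r_0>0$ such that $\Psi_i'\le-c$ on $[-r_0,r_0]$ for all small $\varepsilon$. Consequently
$$\Phi_i(-1)\ge e^{-\varepsilon^2-\varepsilon}\big(\Phi_i(0)+2c\varepsilon\big)=\Phi_i(0)+2c\varepsilon+O(\varepsilon^2).$$
For $1\le k\le r_0/(2\varepsilon)$, the exponential factor in $\Phi_i(k)$ lies in $(0,1]$, so
$$\Phi_i(k)\le\max\{0,\ \Phi_i(0)-2c\varepsilon\}.$$
Finally, let $d=\max\{1,\max_{i,j}|d_{ij}|\}$. For $k>r_0/(2\varepsilon)$ and small $\varepsilon$,
$$|\Phi_i(k)|\le M_0e^{-\varepsilon k^2+(1+2d)\varepsilon k}\le M_0e^{-\varepsilon k^2/2}\le M_0e^{-r_0^2/(8\varepsilon)}<\tfrac12\Phi_i(0),$$
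with $M_0$ independent of $k$ and $\varepsilon$. This proves (4.3). Fix such an $\varepsilon$.

**Step 2.** We choose $T$ so that for all $i,n$,
$$\ell_i^n(0)<0,\qquad\ell_i^n(x_i^n)>0,\qquad\ell_i^n(x_i^k)\le0\quad(k>n). \tag{4.4}$$

For all $k\ge-1$ we have $0<\langle z_i^{n+1},z_i^{n+1+k}\rangle\le b_i^2\lambda^{2n+2}$. So the first term on the right of (4.1), evaluated at $x=x_i^{n+1+k}$, equals
$$\lambda^{2n+2}\big[s_ib_i\big(\Phi_i(k)-\Phi_i(0)\big)+O(\theta_i^n-1)\big],$$
uniformly in $k\ge-1$. At $x=0$ the same formula holds with $\Phi_i(k)$ replaced by $0$.

Since $\theta_i^n\to1$, (4.3) gives an index $n_0$, independent of $T$, such that for $n\ge n_0$ this term has the sign required in (4.4) at $0$, at $x_i^n$, and at all $x_i^k$ with $k\ge n+2$. The last term of (4.1) has the same signs. For each of the finitely many $n<n_0$, the first term is bounded uniformly in $k$, so the last term dominates when $T$ is large.

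The remaining point $x_i^{n+1}$ lies on the segment from $0$ to $\tilde x_i^n$. Since $\ell_i^n(0)<0=\ell_i^n(\tilde x_i^n)$, it too satisfies (4.4).

**Step 3.** We construct $f_i$.

Fix $i$. Choose $c_0,c_1,\ldots>0$ successively so small that
$$c_n\|v_i^n-\tilde x_i^n\|\le1,\qquad c_n\ell_i^n(x_i^k)\le\tfrac12c_k\ell_i^k(x_i^k)\quad(k<n).$$
Put $f_i=\sup_nc_n\ell_i^n$. This function is finite, convex and $1$-Lipschitz, and $f_i(0)\le0$. Thus $0\in\Omega$.

At $x_i^n$, the term with index $n$ is positive. The earlier terms are nonpositive there by (4.4), and the later ones are at most half of it. All terms are $1$-Lipschitz, so $f_i=c_n\ell_i^n$ in a neighbourhood of $x_i^n$. Therefore $C_i^n=\{\ell_i^n\le0\}$ and $P_{C_i^n}v_i^n=\tilde x_i^n$, as required. ∎

**Theorem 4.2.** *Suppose that $\mathcal Q_\zeta(a)<0$ for some $\zeta\in\mathbb T$ and $a\in\mathbb C^m$. Then there is a consistent problem (1.3), with $H_i=\mathbb R^4$ and $\gamma_i\|A_i\|^2=s_i$, for which (3.1) has an unbounded orbit. Here each $K_i^n$ is an intersection of two half-spaces and satisfies $C_i\subset K_i^n\subset C_i^n$.*

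*Proof.* Necessarily $\zeta\ne1$. After a small perturbation, we may assume that all $a_i\ne0$. Put
$$h_i=-\pi_i^{-1}\operatorname{Re}\big((G(\zeta)a)_i\,\overline{a_i}\big).$$
By (2.3), $\bar h=-\mathcal Q_\zeta(a)/2>0$. Choose $\eta$ as in (2.1). In the real space $H=\mathbb C\times\mathbb R$, set
$$z_i^n=\lambda^n\big(\zeta^{-n}a_i,\ \delta^{-1}+\delta\eta_i\big).$$
For $\lambda=1$ we have
$$\langle\nu_i^n,z_i^{n+1}\rangle=s_i\big[h_i+(1+\delta^2\eta_i)(\bar h-h_i)\big],$$
$$\|z_i^n\|^2-\langle z_i^n,z_i^{n+1}\rangle=(1-\operatorname{Re}\zeta)|a_i|^2.$$
Fix $\delta>0$ so small that both expressions are positive for all $i$. For general $\lambda$, each left side is $\lambda^{2n}$ times a continuous function of $\lambda$ that does not depend on $n$. We can therefore fix $\lambda>1$, and then an even integer $r\ge4$, such that for all $i,n$,
$$\langle\nu_i^n,z_i^{n+1}\rangle>0,\qquad\langle z_i^n,z_i^{n+1}\rangle<(1-1/r)\|z_i^n\|^2.$$
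After division by $\lambda^{2n}$, these inequalities do not depend on $n$. Since $\theta_i^n\to1$, it follows that for all $n$ beyond an index independent of $T$,
$$\ell_i^n(0)<0,\qquad\langle x_i^n,\tilde x_i^n\rangle-(1-1/r)\|x_i^n\|^2<0. \tag{4.5}$$
Indeed, the last coordinate contributes a negative multiple of $T^2$ to both left sides. For the same reason, (4.5) holds for all $n$ when $T$ is large.

Take $f_i(x)=\|x\|^r$. Then $C_i=\{0\}$ and
$$C_i^n=\{x:\langle x_i^n,x\rangle\le(1-1/r)\|x_i^n\|^2\}.$$
By (4.5), the set $K_i^n=C_i^n\cap\{\ell_i^n\le0\}$ contains $0$ and $\tilde x_i^n$. Hence $P_{K_i^n}v_i^n=\tilde x_i^n$. The orbit is unbounded because $\lambda>1$. ∎

If the hypothesis of Theorem 4.2 fails at $s$, then (2.2) shows that (P) holds at every $s'$ with $0<s_i'<s_i$ for all $i$. So, for every coupling matrix, the step-size region of Theorem 3.1 is exact up to its boundary for the class of sets $K_i^n$ allowed there.

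We now return to projections onto the subgradient half-spaces themselves.

**Definition 4.1.** A vector $s$ is *admissible* for $W$ if (3.1) with $K_i^n=C_i^n$ converges strongly to $P_\Omega u$ for every consistent problem, all steps with $\gamma_i\|A_i\|^2\le s_i$, all $u,x^0$, and all $\{\alpha_n\}$ satisfying (a) and (b).

A counterexample with $\gamma_i\|A_i\|^2\le s_i$ can always be turned into one with equality. To do so, adjoin to every space a coordinate on which $A_i$ acts as multiplication by $\sqrt{s_i/\gamma_i}$, which $f_i$ ignores, and in which $u$ and $x^0$ vanish.

**Corollary 4.1.** *For $m=2$, the pair $(s_1,s_2)$ is admissible if and only if*
$$s_1<2,\qquad s_2<2,\qquad1/s_1+1/s_2\ge3/2. \tag{4.6}$$
*In particular, Theorem 1.1 remains true for every common step size $\gamma>0$ with*
$$\gamma<\frac2{\max\{\|A\|^2,\|B\|^2\}},\qquad\gamma\le\frac23\Big(\frac1{\|A\|^2}+\frac1{\|B\|^2}\Big),$$
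*and no larger range depending only on $\|A\|$ and $\|B\|$ is possible.*

*Proof.* Condition (4.6) says that $q_1,q_2<1/2$ and $q_1+q_2\le1/2$. Assume this. For $\zeta\ne1$, put $t=|1-\zeta|^2\in(0,4]$. Then
$$2\mathcal Q_\zeta(a)=|a_1-\zeta a_2|^2+|a_2-a_1|^2-t\big(q_1|a_1|^2+q_2|a_2|^2\big). \tag{4.7}$$
The matrix of this form has diagonal entries $2-tq_i>0$ and determinant
$$(2-tq_1)(2-tq_2)-(4-t)=t\big[1-2(q_1+q_2)+tq_1q_2\big].$$
The bracket is affine in $t$ and nonnegative at $t=0$. At $t=4$ it equals $(1-2q_1)(1-2q_2)>0$. Hence (P) holds, and Theorem 3.1 applies.

Suppose next that $q_1,q_2<1/2$ and $q_1+q_2>1/2$. For $\tau=(0,1/2)$ we have $d_{12}=d_{21}=1/2$, so (4.2) holds. Theorem 4.1 gives an unbounded orbit.

Finally, suppose that $s_1\ge2$. Take $H_1=\mathbb R^2$, $H_2=H=\mathbb R$, $A_2=0$, $f_2=0$, and
$$A_1(a,t)=\sqrt{2/\gamma_1}\,a,\qquad f_1(a,t)=|a|+t,\qquad u_1=(0,1),\qquad x_1^0=(\tfrac12,\tfrac12).$$
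This problem is consistent. Let all $\alpha_n<1$. Suppose that $x_1^n=(a,1-|a|)$ with $0<|a|\le1/2$, and let $\varsigma$ be the sign of $a$. Then
$$v_1^n=(-a,1-|a|),\qquad C_1^n=\{(a',t'):\varsigma a'+t'\le0\},\qquad\tilde x_1^n=(-\varsigma/2,1/2).$$
Thus
$$x_1^{n+1}=\tfrac12\big(-\varsigma(1-\omega_1\alpha_n),\ 1+\omega_1\alpha_n\big),$$
which has the same form. The first coordinate alternates in sign and its modulus tends to $1/2$, so the sequence does not converge. For $s_2\ge2$, exchange the roles of the blocks. Their order plays no part in this example. ∎

**Corollary 4.2.** *Let $m\ge2$. In each of the following cases, $(s,\dots,s)$ is admissible if and only if $s\le s^*$. For $s>s^*$ there are consistent problems with unbounded orbits.*

(i) *Tree: $w_{ij}>0$ exactly when $i$ and $j$ are adjacent in a given tree. Here $s^*=4/3$.*

(ii) *Directed cycle: $w_{i,i-1}=1$, with indices modulo $m$. Here $s^*=m^2/(m^2-1)$.*

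(iii) *Uniform coupling: $w_{ij}=1/(m-1)$ for $i\ne j$. Here $s^*=6m/(4m+1)$.*

*Moreover, $(4/3,\dots,4/3)$ is admissible for every coupling matrix satisfying $\pi_iw_{ij}=\pi_jw_{ji}$ for all $i,j$.*

*Proof.* Put $q=1-1/s$. It suffices to verify (P) at $s=s^*$, and (4.2) for all $s$ slightly larger than $s^*$.

Suppose that $\pi_iw_{ij}=\pi_jw_{ji}$ for all $i,j$. Then $\mathcal Q_\zeta$ is the sum, over $i<j$, of $\pi_iw_{ij}$ times the right side of (4.7) in the variables $a_i,a_j$. Hence (P) holds at $s=4/3$.

A matrix as in (i) has this symmetry, because the stationary flows across each edge of a tree must balance. On a tree we can also choose $\tau$ with $\tau_j-\tau_i=1/2$ for all adjacent $i<j$. Then $d_{ij}=1/2$ whenever $w_{ij}>0$, and (4.2) reads $1/4<q<1/2$. This proves (i) and the last assertion.

In (ii) and (iii), $\pi_i=1/m$, and for $i\ne j$ we have $w_{ij}=c_k$, where $k=i-j+ml_{ij}\in\{1,\dots,m-1\}$. In (ii), $c_1=1$ and the other $c_k$ vanish. In (iii), all $c_k=1/(m-1)$. Put
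$$q^*=\sum_kc_k(k/m)^2.$$
This equals $1/m^2$ in (ii) and $(2m-1)/(6m)$ in (iii), so $q^*=1-1/s^*$ in both cases. For $\tau_i=i/m$ we have $d_{ij}=k/m$, and (4.2) reads
$$q^*<q<\sum_kc_k\,k/m.$$
This interval is nonempty, which proves necessity.

It remains to verify (P) for $q=q^*$. As $\mu$ runs over the $m$-th roots of $\zeta$, the vectors $(\mu^{-j})_{j=1}^m$ form an orthogonal basis of eigenvectors of $G(\zeta)$. The corresponding eigenvalues are
$$\frac1m\Big(1-q^*+q^*\mu^m-\sum_kc_k\mu^k\Big).$$
Write $\mu=e^{2\mathrm i\vartheta}$ and take real parts. By (2.3), condition (P) is equivalent to
$$\sum_kc_k\sin^2k\vartheta>q^*\sin^2m\vartheta\qquad\text{whenever }\sin m\vartheta\ne0. \tag{4.8}$$

In case (ii), this follows from $|\sin m\vartheta|<m|\sin\vartheta|$, which holds whenever $\sin\vartheta\ne0$.

In case (iii), symmetry and periodicity allow us to assume $0<\vartheta\le\pi/2$. If $\vartheta<\pi/m$, strict concavity gives $\sin k\vartheta>(k/m)\sin m\vartheta>0$, and (4.8) follows. If $\vartheta\ge\pi/m$, then $0\le\cot\vartheta\le m/\pi$, and
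$$\sum_{k=1}^{m-1}\sin^2k\vartheta=\frac m2-\frac{\sin^2m\vartheta}2-\frac{\sin2m\vartheta\,\cot\vartheta}4\ge\frac{m-1}2-\frac m{4\pi}>\frac{m-1}3.$$
Since $q^*<1/3$, (4.8) holds in this case too. ∎

**Remark 4.1.**

1. The counterexamples work for every null sequence $\{\alpha_n\}\subset[0,1)$. Thus no choice of such a sequence in advance enlarges the ranges.
2. Taking $\alpha_n\equiv0$ and using Theorem 3.2, we see that the same ranges are exact for weak convergence without anchors. In particular, (1.4) is the exact range for Moudafi's original algorithm.
3. Corollary 4.2(i), applied to a path, gives an alternating answer to the closing question of [15]. Its step-size bound $\gamma_i\|A_i\|^2\le4/3$ does not depend on $m$.

## CONCLUDING REMARKS

We have found all constant step sizes for which the conclusion of Theorem 1.1 is guaranteed by the operator norms, and we have extended that theorem to any number of blocks. For $m\ge3$ with general weights and step sizes, we proved (P) necessary, up to boundary cases, only when intersections of two half-spaces are allowed. The exact region for single subgradient half-spaces remains open in that generality.

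The examples of Theorem 4.1 are infinite-dimensional, which leaves a further question.

What is the exact step-size range of (1.2) when $H_1$ and $H_2$ are required to be finite-dimensional?
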